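# Motion Transfer Is Identifiable from Unlabelled Video Exactly When the Dynamics Have No Gaussian Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

A controllable video generator should produce the same motion from the same motion code, whichever identity the code is applied to. Existing identifiability arguments for video leave room for the meaning of the code to vary with the content. They also rely on a sufficient change property that fails for additive Gaussian noise. We determine exactly when unlabelled video fixes this meaning. We work in the static–dynamic model of Shen et al. (2025), with smooth, predictable transitions whose log-densities do not oscillate at infinity. A motion factor transfers correctly in every invertible model that fits the data **if and only if** it is not moved by a **Gaussian rotation**, a rotational symmetry of conditionally Gaussian factors. In particular, transfer is identifiable whenever at most one factor is Gaussian. The renderer and the interactions between factors may be arbitrarily nonlinear, and the learned motion process need not be Markov or have independent components. The proof rests on a **nonlinear Maxwell theorem**: every connected group of symmetries of such dynamics acts, in suitable coordinates, by rotating Gaussian factors. We also extend the guarantee to generators that are not assumed invertible.

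## 1 Introduction

Many video generators draw one code for static content and a sequence of codes for motion (Tulyakov et al., 2018). The purpose of the split is reuse. A code that turns one head to the left should turn every head to the left. The training data never show two identities performing the same motion, so it is unclear why this should happen. Failures of transfer are well documented (Jiang et al., 2026; Li et al., 2026).

Shen et al. (2025) brought identifiability theory to this setting with CoVoGAN, and their experiments emphasize consistent control across identities. Their argument identifies the content and, under a sufficient change property, separates the motion factors from one another. It ends with a triangular Jacobian in which one block is undetermined: the derivative of the true motion with respect to the learned content. Motion transfers precisely when this block vanishes.

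We characterize when it must vanish. Two identities can interpret a motion code differently only through a continuous symmetry of the true dynamics, so the task is to find all such symmetries. Maxwell's theorem says that a rotation-invariant law with independent coordinates is Gaussian. Here the symmetry is an unknown nonlinear map, and many nonlinear maps preserve independence. We prove that the symmetry must nevertheless be a linear rotation of Gaussian coordinates. The classical rule of linear ICA, at most one Gaussian source (Comon, 1994), therefore reappears in a fully nonlinear problem.

**The contributions** are as follows.

- We give a necessary and sufficient condition for each motion factor to transfer across identities, with no sufficient change assumption (Theorem 1).
- We classify the connected symmetry groups of predictable dynamics with conditionally independent factors. Linearity and Gaussianity are both conclusions (Theorem 2).
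- We show that a smooth proper generator with the correct motion dimension need not be assumed invertible, and that an unrestricted generator with one extra dimension can always fail (Theorem 3).

Section 2 sets up the problem and Section 3 states the results. Section 4 draws consequences for model design, Section 5 gives examples, and Section 6 concludes. Full proofs are in Appendix A, and earlier work is discussed in Appendix B.

## 2 Problem setup

### 2.1 Generating process

Frames are generated from motion $z_t\in\mathbb R^n$ and content $c\in\mathbb R^{n_c}$, with $n_c\ge1$, by

$$
x_t=g(z_t,c),\qquad p(z_t\mid u_t)=\prod_{i=1}^n p_i(z_{t,i}\mid u_t),\qquad u_t=(z_{t-1},\dots,z_{t-L}). \tag{1}
$$

The motion is a stationary Markov process of order $L\ge1$. We call its coordinates *factors*. The content has full support and is independent of the motion. The renderer $g$ is a homeomorphism onto its image $\mathcal X\subset\mathbb R^{n_x}$.

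Write $P_u$ for the law with density $p(\cdot\mid u)$, and put

$$
\ell_u=\log p(\cdot\mid u),\qquad r_{u,u'}=\ell_u-\ell_{u'} .
$$

### 2.2 Identification of motion across identities

A *model* generates $\hat x_t=\hat g(\hat z_t,\hat c)$, where $\hat g:\mathbb R^{\hat n}\times\mathbb R^{\hat n_c}\to\mathcal X$ is continuous. The process $(\hat z_t)$ is independent of $\hat c$, and both $\hat c$ and $(\hat z_1,\hat z_2)$ have full support. The model is *invertible* if $\hat g$ is a homeomorphism onto $\mathcal X$.

**Definition 1 (Observational Equivalence).** A model is equivalent to the data at length $T$ if $(\hat x_1,\dots,\hat x_T)$ and $(x_1,\dots,x_T)$ have the same law.

Let $h_{\hat c}(\hat z)$ be the motion part of $g^{-1}(\hat g(\hat z,\hat c))$. It is the true motion state shown in the generated frame.

**Definition 2 (Transfer).** A model *transfers* factor $i$ if the $i$-th coordinate of $h_{\hat c}(\hat z)$ does not depend on $\hat c$. For fixed $T$, the factor is *transferable* if every invertible model equivalent at length $T$ transfers it.

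### 2.3 From symmetries to failures of control

A *symmetry* is a homeomorphism $\phi$ of $\mathbb R^n$ such that $(\phi z_1,\dots,\phi z_{L+1})$ has the law of $(z_1,\dots,z_{L+1})$. Let $G$ be the group of symmetries, with the compact-open topology, and let $G^0$ be its identity component. We write $\phi u$ for the history obtained by applying $\phi$ to each state in $u$.

**Definition 3 (Gaussian Rotation).** Factor $i$ is *Gaussian* if there is an increasing diffeomorphism $\tau_i$ of $\mathbb R$ such that $y_i=\tau_i(z_i)$ is normally distributed under every $P_u$. We call $y_i$ a *normal coordinate*, and let $S$ be the set of Gaussian factors.

A *Gaussian rotation* is a one-parameter group of symmetries that fixes the factors outside $S$ and acts, in some normal coordinates, by

$$
y_S\longmapsto e^{\theta\Omega}y_S,\qquad \Omega^\top=-\Omega\neq0 .
$$

It *moves* factor $i$ if $i\in S$ and row $i$ of $\Omega$ is nonzero.

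**Illustration.** Suppose a cloud drifts in the plane under isotropic Gaussian dynamics. A model can rotate the drift by an angle that depends on the scene, and still reproduce the distribution of videos. One code then means "left" in one scene and "up" in another. Our main theorem says that this is the only way transfer can fail.

## 3 Theoretical analysis

### 3.1 Exact identification of transfer

**Theorem 1 (Transfer Identifiability).** *Consider the process (1) and fix $T\ge L+1$. Assume:*

- *D1 (Smooth and Positive Density). Each $p_i(s\mid u)$ is positive and $C^\infty$ in $s$. It and all its $s$-derivatives are jointly continuous in $(s,u)$.*
- *D2 (Predictability). At every $z$, the gradients $\nabla r_{u,u'}(z)$ span $\mathbb R^n$ as $u,u'$ vary.*
- *D3 (No Oscillation at Infinity). For each $i$, every finite linear combination of the functions $\log p_i(\cdot\mid u)$ is eventually nonnegative or eventually nonpositive as $s\to+\infty$, and likewise as $s\to-\infty$.*

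*Then the following hold.*

*(a) A factor is transferable if and only if no Gaussian rotation moves it.*

*(b) Every invertible model equivalent at length $T$ satisfies*

$$
\hat g(\hat z,\hat c)=g\big(\phi_{\hat c}(h(\hat z)),\,\kappa(\hat c)\big). \tag{2}
$$

*Here $h$ and $\kappa$ are homeomorphisms. Each $\phi_{\hat c}$ is a symmetry that acts orthogonally on a fixed system of normal coordinates and fixes all non-Gaussian factors.*

*(c) If there is no Gaussian rotation, and in particular if at most one factor is Gaussian, then $\hat g(\hat z,\hat c)=g(h(\hat z),\kappa(\hat c))$.*

In case (c), the data distribution determines the counterfactual video in which one identity performs the motion of another.

**Illustration of assumptions.** D2 asks that the past carry some information about every direction of motion. The sufficient change property of Yao et al. (2022) and Shen et al. (2025) implies the stronger condition

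$$
\big(\partial_i r_{u,u'}(z),\ \partial_i^2r_{u,u'}(z)\big)_{i\le n}\quad\text{span }\mathbb R^{2n}\text{ at every }z. \tag{SC}
$$

D2 keeps only the first $n$ entries. Additive Gaussian noise always violates (SC), because the second derivatives vanish.

D3 places no restriction on how the densities depend on the past. It holds whenever the functions $p_i(\cdot\mid u)$ are definable in a common o-minimal structure containing the exponential, such as the Pfaffian closure of the real field (Speissegger, 1999). This covers Gaussian, logistic and Student laws, their finite mixtures, and finite sigmoid flows of such noise.

The main step is the following theorem, which concerns the dynamics alone.

**Theorem 2 (Nonlinear Maxwell Theorem).** *Under D1–D3, $G$ is a compact Lie group. Its identity component fixes every non-Gaussian factor. There are normal coordinates in which it acts on $y_S$ by orthogonal matrices.*

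**Proof sketch.** Likelihood ratios give an invariant metric, so $G$ is compact and it suffices to study circle subgroups. A circle acts on log-likelihood ratios, which are sums of functions of single factors. We show that the non-invariant part of this action is finite-dimensional. This produces a rotation-invariant random vector that is a sum of independent vectors, each lying on a curve.

Rotation invariance forces the Laplace transform of the sum to be entire of finite order. Its zeros then yield a differential equation for the law of each summand. A nonconstant curve can carry a solution only if it is a line with a Gaussian law or an orbit of the rotation. Predictability excludes orbits and makes the action linear.

### 3.2 Identification without an inverse

Adversarial training does not enforce invertibility. The next result gives a precise form of the minimal change principle of Shen et al. (2025).

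**Theorem 3 (Minimal Motion Dimension).** *Assume D1–D3.*

*(a) Suppose $g$ is a $C^1$ embedding and the density of $z_t$ is locally bounded. Consider a model with $\hat n=n$ and any $\hat n_c$, equivalent at all lengths. Suppose $(\hat z_t)$ is stationary, $\hat z_1$ has a positive continuous density, and each $\hat g(\cdot,\hat c):\mathbb R^n\to\mathcal X$ is $C^1$ and proper. Then (2) holds with $h$ a $C^1$ diffeomorphism and $\kappa$ continuous. The model transfers every factor that no Gaussian rotation moves.*

*(b) There is always a stationary, non-invertible model with $\hat n=n+1$ that is equivalent at all lengths and transfers no factor. Its generator is as smooth as $g$.*

### 3.3 Component-wise identification

Under sufficient changes, a short argument settles the block left open by Shen et al. (2025).

**Proposition 4.** *Assume D1 and (SC). Consider an invertible model, equivalent at length $L+1$, whose motion process has the form (1) and satisfies D1. Then $h_{\hat c}(\hat z)_i=h_i(\hat z_{\pi(i)})$, where the permutation $\pi$ and the diffeomorphisms $h_i$ do not depend on $\hat c$.*

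## 4 Relationship between models and theorems

**Motion prior.** Transfer uses only the independence of the content and motion codes. Conditional independence among the learned motion coordinates serves a separate purpose, which is to give each factor its own control.

**Discriminator.** For an invertible model, matching clips of $L+1$ frames is enough. If a Gaussian rotation exists, longer clips do not help. The counterexample in the proof of Theorem 1 matches videos of every length and uses the true latent laws.

**Code sizes.** Theorem 3 permits an arbitrarily large content code, while one spare motion coordinate can destroy the guarantee. This agrees with CoVoGAN's choice of a large content code and a small motion code.

## 5 Examples

**Additive noise.** Let $z_t=m(u_t)+\epsilon_t$ be stationary, where $m$ is continuous and its range has nonempty interior. Let the noise coordinates be independent with positive analytic densities, and assume D3. Varying one coordinate of $m$ shows that D2 holds.

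If $\tau$ is a normal coordinate, then $\tau(s+\delta)=a(\delta)\tau(s)+b(\delta)$ for small $\delta$, since increasing maps between normal laws are affine. Thus $\tau'=\alpha\tau+\beta$. Since $\tau'>0$ and $\tau$ is onto $\mathbb R$, we get $\alpha=0$. So a factor is Gaussian exactly when its noise is. With at most one Gaussian noise, all factors transfer, whatever the drift.

**Gaussian noise.** Take $\epsilon_t\sim N(0,I)$, so that (SC) fails. For $z_t=Bz_{t-1}+\epsilon_t$ with $B$ invertible and stable, all factors transfer exactly when $B$ commutes with no nonzero skew-symmetric matrix. In the plane, the only failures are multiples of rotations. For $z_{t,i}=\tanh(z_{t-1,i})+\epsilon_{t,i}$, all factors transfer, because the range of the drift is a cube.

**Predictability cannot be dropped.** Put $f(z)=z_1^4+z_2^4$ and $p(z\mid u)\propto\exp[-(2+\tanh f(u))f(z)]$. D1 and D3 hold. The Hamiltonian flow of $f$ preserves area and $f$, so it consists of symmetries and transfer fails. Yet neither factor is Gaussian. Indeed, a normal coordinate would satisfy $\tau(\lambda s)=a\tau(s)+b$ for some $0<\lambda<1$. Differentiating at zero gives $a=\lambda$, and then $\tau'$ is constant, which is impossible for these quartic densities.

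## 6 Conclusion

For predictable dynamics with conditionally independent factors, unlabelled video determines motion transfer up to content-dependent rotations of Gaussian factors.

**Limitations and future work.** The results concern exact equality of distributions and dynamics that do not depend on content. D1 excludes nonsmooth noise such as the Laplace law. D3 is used only to obtain a tail bound, and we do not know whether it can be removed. Theorem 1 aligns motion across identities but does not claim to separate the factors from one another when (SC) fails.

## Appendix A Identifiability theory

Besides standard real and complex analysis, we use three classical results.

- **van Dantzig–van der Waerden (1928).** If $K$ is a compact subset of a connected, locally compact metric space, the isometries $\phi$ with $\phi K\cap K\ne\emptyset$ form a compact set in the compact-open topology.
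- **Bochner–Montgomery** (Montgomery and Zippin, 1955, Ch. V). A compact group acting continuously and effectively on a connected manifold by smooth diffeomorphisms is a Lie group, and its action is smooth.
- **Marcinkiewicz (1939).** A law on $\mathbb R$ whose characteristic function is the exponential of a polynomial is normal or a point mass.

### A.1 The symmetry group

By D1, the stationary motion process is unique and ergodic, and its finite-dimensional laws have full support. Disintegration and continuity in $u$ show that every symmetry satisfies

$$
\phi_*P_u=P_{\phi u}\quad\text{for all }u. \tag{3}
$$

Conversely, by uniqueness, a homeomorphism satisfying (3) preserves the law of the whole process. Taking Radon–Nikodym derivatives in (3) and using continuity gives

$$
r_{\phi u,\phi u'}\circ\phi=r_{u,u'}. \tag{4}
$$

**Lemma A1.** *Under D1 and D2, $G$ is a compact Lie group acting smoothly on $\mathbb R^n$.*

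*Proof.* By D2, near any point some $n$ of the functions $r_{u,u'}$ form a smooth chart. Hence (4) shows that each symmetry is smooth.

Let $u,u'$ be independent stationary histories, and set

$$
d(z,z')=\mathbb E\min\{1,|r_{u,u'}(z)-r_{u,u'}(z')|\}.
$$

This is a continuous $G$-invariant pseudometric. The charts and full support give $d(z,z')>0$ for $z'\ne z$ close to $z$.

Let $d_*(z,z')$ be the infimum of the $d$-diameters of paths from $z$ to $z'$. It is also an invariant pseudometric. Short segments have small $d$-diameter. A path from $z$ that leaves a small ball $U$ around $z$ has $d$-diameter at least $\min_{\partial U}d(z,\cdot)>0$. So $d_*$ is a metric inducing the usual topology, and $G$ is a closed subgroup of its isometry group.

Choose a compact $K$ of stationary probability greater than $1/2$. Every symmetry satisfies $\phi K\cap K\neq\emptyset$. The first two cited theorems finish the proof. ∎

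### A.2 Rotation-invariant sums of independent curves

**Proposition A2.** *Let $Z_1,\dots,Z_n$ be independent with positive continuous densities on $\mathbb R$. Let $a_i:\mathbb R\to\mathbb R^N$ be smooth, and suppose each $\xi\cdot a_i$ is eventually nonnegative or eventually nonpositive at each end of $\mathbb R$. Let $A$ be invertible and skew-symmetric. Suppose $F=\sum_ia_i(Z_i)$ has a finite Laplace transform near zero, and its law is invariant under all $e^{\theta A}$.*

*With $b_i=\mathbb Ea_i(Z_i)$, each $a_i$ has one of three types.*

- *Constant: $a_i=b_i$.*
- *Orbit: $a_i(s)=b_i+e^{\omega_i(s)A}v_i$, with $\omega_i$ smooth and $v_i\ne0$. The law of $a_i(Z_i)-b_i$ is invariant under all $e^{\theta A}$.*
- *Line: $a_i(s)=b_i+\tau_i(s)e_i$, where $e_i\neq0$, $\tau_i$ is an increasing diffeomorphism of $\mathbb R$, and $\tau_i(Z_i)\sim N(0,1)$.*

*Proof.* Let $M_i(\xi)=\mathbb Ee^{\xi\cdot a_i(Z_i)}$ and $M=\prod_iM_i$. Each $M_i$ is finite near zero. Jensen's inequality for the other factors gives $M_i(\xi)\le e^{C|\xi|}M(\xi)$. Invariance gives $\mathbb EF=0$, so $M\ge1$.

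**Step 1: the transforms are entire of finite order.** Decompose $\mathbb R^N$ into orthogonal planes rotated by $A$, and fix one. For unit vectors $\omega$ in this plane, $K(\rho)=\log M(\rho\omega)\in[0,\infty]$ does not depend on $\omega$.

The direction of the projection of $a_i(s)$ onto the plane has at most one limit point as $s\to+\infty$. Two limit points $v\neq v'$ would make $(v-v')\cdot a_i(s)$ take both signs arbitrarily far out. Call the limit $v_i^+$, choosing any unit vector of the plane if the projection eventually vanishes. Define $v_i^-$ in the same way.

Pick a unit vector $\omega$ in the plane different from all the $v_i^\pm$. Pick $\gamma\in(0,1)$ larger than every $\omega\cdot v_i^\pm$. For large $\pm s$ we have $\omega\cdot a_i(s)\le\gamma\,v_i^\pm\cdot a_i(s)$. Therefore

$$
M_i(\rho\omega)\le e^{C\rho}+M_i(\gamma\rho v_i^+)+M_i(\gamma\rho v_i^-)\le 3e^{C'\rho+K(\gamma\rho)} .
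$$

Multiplying over $i$ gives

$$
K(\rho)\le nK(\gamma\rho)+C''(1+\rho).
$$

Since $K$ is bounded near zero, $O(\log(2+\rho))$ iterations show that $K$ is finite and grows at most polynomially. Convexity of $\log M$ combines the planes. Thus every $M_i$ extends to an entire function on $\mathbb C^N$ with $\log|M_i(\xi)|\le C(1+|\xi|)^D$ for some integer $D$.

From now on we subtract $b_i$, so that each summand has mean zero.

**Step 2: a differential equation for each summand.** Let $\mathcal D=(A^\top\xi)\cdot\nabla_\xi$. Invariance gives $\mathcal DM=0$.

The ring of holomorphic germs at a point is a unique factorization domain. Write $M=f^kw$ there, with $f$ irreducible, $k\ge1$ and $f\nmid w$. Then $kw\,\mathcal Df=-f\,\mathcal Dw$, so $f$ divides $\mathcal Df$. Every irreducible factor of $M_i$ divides $M$. Hence $q=\mathcal DM_i/M_i$ is entire. Integrating along the flow gives

$$
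M_i(e^{\theta A^\top}\xi)=M_i(\xi)e^{Q_\theta(\xi)},\qquad Q_\theta(\xi)=\int_0^\theta q(e^{\alpha A^\top}\xi)\,d\alpha .
$$

On each complex line through zero, the two transforms have order at most $D$, equal 1 at zero, and have the same zeros. By Hadamard factorization, $Q_\theta$ is a polynomial of degree at most $D$ on that line. Its homogeneous Taylor terms of higher degree therefore vanish. Differentiating at $\theta=0$ shows that $q$ is a polynomial.

Fix $i$, write $a=a_i$, and let $\nu$ be the law of $a(Z_i)$, with covariance $\Sigma$. Then $q(\xi)=\xi^\top A\Sigma\xi+O(|\xi|^3)$. So either $q=0$ or $\deg q\ge2$, and the quadratic part of $q$ has trace zero. By Fourier inversion, the identity $\mathcal DM_i=qM_i$ becomes

$$
\int\big[q(\partial)\varphi-Ax\cdot\nabla\varphi\big]\,d\nu=0,\qquad \varphi\in C_c^\infty(\mathbb R^N). \tag{5}
$$

**Step 3: the tangent directions.** Let $d=\max(1,\deg q)$. The principal symbol $\mathsf p(x,\eta)$ of (5) is $-Ax\cdot\eta$ if $q=0$, and the top homogeneous part $q_d(\eta)$ otherwise.

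Suppose $a'(s_0)\neq0$ and $\eta\perp a'(s_0)$. Near $a(s_0)$, choose a smooth function $H$ that vanishes on a short arc of the curve around $s_0$ and has $\nabla H(a(s_0))=\eta$. Test (5) with

$$
\varphi=\psi\,H^d\chi(H/\varepsilon),
$$

where $\psi$ is any test function supported near $a(s_0)$ and $\chi$ is a cutoff equal to 1 near zero. As $\varepsilon\to0$, derivatives of order below $d$ tend to zero. A derivative $\partial^\alpha\varphi$ of order $d$ stays bounded and converges pointwise to $d!\,\psi(\nabla H)^\alpha\mathbf 1_{\{H=0\}}$. Thus

$$
\int_{\{H=0\}}\psi\,\mathsf p(x,\nabla H)\,d\nu=0 .
$$

The point $a(s_0)$ is in the support of $\nu$ restricted to $\{H=0\}$. Consequently

$$
\mathsf p(a(s_0),\eta)=0\quad\text{for all }\eta\perp a'(s_0). \tag{6}
$$

Suppose $q=0$. Then $\nu$ is invariant, and (6) gives $Aa\in\mathbb Ra'$ wherever $a'\ne0$. Since $A$ is skew-symmetric and invertible, $a\cdot a'=0$ everywhere, so $|a|$ is constant. Either $a=0$, or $a'=\omega_i'Aa$ with $\omega_i'=a'\cdot Aa/|Aa|^2$. These are the constant and orbit types.

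Suppose instead that $\deg q\ge2$. Then $a$ is nonconstant. By (6), the linear form $\xi\cdot a'(s)$ divides $q_d$ whenever $a'(s)\neq0$. So only finitely many tangent directions occur, and by continuity each is the direction of a straight segment of the curve.

**Step 4: a straight segment forces a Gaussian.** Let $e$ be a unit tangent direction. Let $\sigma$ be the restriction of $\nu$ to a line $x_0+\mathbb Re$ containing a segment of the curve. It is nonzero and is not a point mass.

Write $x=x_0+te+w$ and $\xi=\zeta e+\eta$, with $w,\eta\in e^\perp$. In orthonormal coordinates on $e^\perp$, expand $q=\sum_\alpha q_\alpha(\zeta)\eta^\alpha$, and put $k=\max(1,\deg_\eta q)$. For $|\alpha|=k$, test (5) with $\varphi=\psi(t)w^\alpha\chi(w/\varepsilon)$. For $|\beta|\le k$, the derivatives $\partial_t^j\partial_w^\beta\varphi$ stay bounded. They converge pointwise to $\alpha!\,\psi^{(j)}\mathbf 1_{\{w=0\}}$ if $\beta=\alpha$, and to zero otherwise.

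If $k\ge2$, we obtain $\int q_\alpha(\partial_t)\psi\,d\sigma=0$. Since $\sigma$ has all exponential moments, this extends to $\psi=e^{\zeta t}$. It gives $q_\alpha=0$ for all $|\alpha|=k$, a contradiction.

So $q=q_0(\zeta)+\eta\cdot\mathbf q(\zeta)$ for a vector polynomial $\mathbf q$. Let $\Lambda(\zeta)=\int e^{\zeta t}d\sigma$, and let $\Pi$ be the projection onto $e^\perp$. The same tests now give

$$
\Lambda'(\zeta)\,Ae=\big(\mathbf q(\zeta)-\Pi Ax_0\big)\Lambda(\zeta).
$$

As $Ae\ne0$, the function $\Lambda'/\Lambda$ is a polynomial. By Marcinkiewicz's theorem, $\sigma$ is a multiple of a normal law with variance $v>0$. Hence $\mathbf q(\zeta)=v\zeta Ae+\text{const}$. The trace condition removes the $\zeta^2$ term of $q_0$, so the quadratic part of $q$ is

$$
v\,(\xi\cdot e)(\xi\cdot Ae).
$$

If a nonparallel unit direction $e'$ also occurred, this form would equal $v'(\xi\cdot e')(\xi\cdot Ae')$ with $v'>0$. Comparing linear factors and using skew-symmetry gives $Ae=\lambda e'$ and $Ae'=-\lambda e$ with $\lambda\ne0$. Then $v=-v'$, which is impossible.

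The curve therefore lies on one line, and $\nu=\sigma$ is Gaussian. Write $a=\tau_ie_i$ with $\tau_i(Z_i)\sim N(0,1)$. A critical point of $\tau_i$ would give an interval of length $\varepsilon$ probability at least a constant times $\sqrt\varepsilon$. So $\tau_i$ has no critical point. It is onto $\mathbb R$, and after a change of sign it is an increasing diffeomorphism. ∎

### A.3 Circle actions

Throughout this subsection, $(\phi_\theta)$ is a nontrivial smooth circle action on $\mathbb R^n$ with period $2\pi$, generated by the vector field $X=\sum_iX_i\partial_i$. A function is *additive* if it has the form $f=\sum_if_i(z_i)$. Let $W_k$ be the space of smooth complex additive functions with $f\circ\phi_\theta=e^{\mathrm ik\theta}f$, and let $W=\bigoplus_{k\neq0}W_k$.

**Lemma A3.** *The space $W$ is finite-dimensional.*

*Proof.* We first show that an element of $W$ that vanishes on an open set is zero. Applying polynomials in $X$ isolates its components, so assume $f\in W_k$.

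The critical set of $f$ is invariant and equals $\prod_i\{f_i'=0\}$. Take a component $U=\prod_iU_i$ of its interior. It is an invariant open box, and $\mathrm ikf=Xf=0$ on it.

Suppose $U_i$ has a finite endpoint $s$. Choose $z$ with $z_i=s$ and $z_j\in U_j$ for $j\neq i$. Diffeomorphisms preserving $U$ preserve the smooth part of its boundary, so the orbit of $z$ stays in the same open facet. By compactness, all nearby orbits stay in the region where $z_j\in U_j$ for $j\ne i$. There $Xf=X_if_i'$.

At a point of such an orbit where the $i$-th coordinate is maximal, $X_i=0$ and hence $f=0$. So $f$ vanishes on the whole orbit. It follows that $f$ vanishes near $z$, contradicting the choice of $s$. Thus $U=\mathbb R^n$ and $f=0$.

Now fix $i$ with $X_i\not\equiv0$. A closed orbit cannot cross a hyperplane in only one direction, so $X_i$ is not a nonzero constant on any hyperplane $\{z_i=s\}$. Hence $\partial_jX_i(z^*)\ne0$ for some point $z^*$ and some $j\neq i$. For $f\in W$, additivity of $Xf$ gives

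$$
0=\partial_i\partial_j(Xf)=(\partial_jX_i)f_i''+(\partial_iX_j)f_j''+\sum_l(\partial_i\partial_jX_l)f_l' .
$$

Impose the $n+1$ linear conditions $\nabla f(z^*)=0$ and $f_j''(z_j^*)=0$, and freeze all coordinates except $z_i$ at their values in $z^*$. Near $z_i^*$, the display is then a nonsingular homogeneous first-order equation for $f_i'$, with zero initial value. So $f_i'$ vanishes on an interval.

Impose these conditions for every $i$ with $X_i\not\equiv0$. Then $Xf$ vanishes on an open box, hence everywhere, and so $f=0$. Therefore $\dim W\le n(n+1)$. ∎

**Proposition A4.** *Assume D1–D3, and suppose every $\phi_\theta$ is a symmetry. Then $(\phi_\theta)$ is a Gaussian rotation.*

*Proof.* **Step 1: a linear representation.** Put

$$
\bar\ell_u=\frac1{2\pi}\int_0^{2\pi}\ell_{\phi_\theta u}\,d\theta,\qquad f_u=\ell_u-\bar\ell_u .
$$

Both functions are smooth and additive. With $J_\theta=|\det D\phi_\theta|$, equation (3) reads $\ell_{\phi_\theta u}\circ\phi_\theta+\log J_\theta=\ell_u$. Averaging over the orbit of $u$ gives

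$$
\bar\ell_u\circ\phi_\theta+\log J_\theta=\bar\ell_u,\qquad f_u\circ\phi_\theta=f_{\phi_{-\theta}u}. \tag{7}
$$

The $k$-th Fourier coefficient of $\theta\mapsto f_u\circ\phi_\theta$ lies in $W_k$, and the zeroth vanishes. By Lemma A3, $f_u\in W$. So the real span $V$ of the $f_u$ is a finite-dimensional representation of the circle with no nonzero fixed vector. It is nonzero, since otherwise $X$ would annihilate every $r_{u,u'}$, contrary to D2.

Choose a basis $F=(F^1,\dots,F^N)$ of $V$ such that $F\circ\phi_\theta=e^{\theta A}F$, with $A$ skew-symmetric and invertible.

If $\theta/2\pi$ is irrational, the map $f\mapsto f-f\circ\phi_\theta$ is invertible on $V$. It sends $f_u$ to $\ell_u-\ell_{\phi_{-\theta}u}$. Every element of $V$ is therefore a finite linear combination of the $\ell_u$. By D3, we can write $F=\sum_ia_i(z_i)$ with curves satisfying the sign hypothesis of Proposition A2.

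**Step 2: invariant product measures.** Let $\mathcal C$ be the convex hull of the $\bar\ell_u$. For $\ell\in\mathcal C$, Jensen's inequality gives $\int e^\ell\le1$. By (7), $e^\ell dz$ is an invariant product measure.

Choose $u_1,\dots,u_N$ so that the $f_{u_j}$ span $V$, and set $\ell_*=N^{-1}\sum_j\bar\ell_{u_j}$. By Hölder's inequality, the set

$$
\Big\{f\in V:\int e^{\ell_*+f}\le1\Big\}
$$

is convex and contains every $N^{-1}f_{u_j}\circ\phi_\theta$. These orbits span $V$ and each has mean zero, so no nonzero linear functional is nonnegative on all of them. The set therefore contains a neighbourhood of zero.

For $\ell\in\mathcal C$, write $I=\ell-\ell_*=\sum_iI_i(z_i)$. By (7), $XI=0$. For $0\le\lambda<1$, let $\mu_{\ell,\lambda}$ be the probability measure proportional to $e^{\ell_*+\lambda I}dz$. Write $\mu_*$ for the case $\lambda=0$. By Hölder's inequality again, $F$ has a finite Laplace transform near zero under each of these invariant product measures. Proposition A2 applies to all of them.

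The type of $a_i$ is the same for all these measures, because the three types are respectively constant, bounded and nonconstant, and unbounded. Subtract from each $a_i$ its mean under $\mu_*$. These means sum to zero, so $F$ is unchanged.

Finally, $r_{u,u'}=f_u-f_{u'}+\bar\ell_u-\bar\ell_{u'}$. So D2 implies that

$$
\text{the gradients of }F^1,\dots,F^N\text{ and of the functions }I\text{ span }\mathbb R^n\text{ at every point.} \tag{8}
$$

**Step 3: factors of orbit type.** Let $a_i$ have orbit type. Its centre is the same under every $\mu_{\ell,\lambda}$. Otherwise, composing rotations about two centres would make the compact set $\overline{a_i(\mathbb R)}$ invariant under a nonzero translation.

The law of $a_i$ is thus always the unique invariant probability on one closed orbit, and this law has no atoms. For bounded measurable $\psi$ we get

$$
\mathbb E_{\mu_*}[\psi(a_i)e^{\lambda I_i}]=\mathbb E_{\mu_*}[\psi(a_i)]\;\mathbb E_{\mu_*}[e^{\lambda I_i}],\qquad0<\lambda<1.
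$$

By uniqueness of Laplace transforms, $a_i$ and $I_i$ are independent under $\mu_*$. If $I_i'$ were nonzero on an interval, then $a_i$ would equal a fixed function of $I_i$ with positive probability. This is impossible for an atomless variable independent of $I_i$.

So $I_i$ is constant for every $\ell\in\mathcal C$. By (8), $a_i'=\omega_i'Aa_i$ never vanishes, and neither does $\omega_i'$.

**Step 4: factors of line type.** For these factors write $a_i=y_ie_i$, where $y_i=\tau_i(z_i)$ is standard normal under $\mu_*$. It is also normal under $\mu_{\ell,1/2}$, so

$$
I_i=-\tfrac12d_iy_i^2+\beta_iy_i+\text{const},
$$

where $d_i$ and $\beta_i$ are affine functions of $\ell\in\mathcal C$. The $i$-th summand of $\ell_u-\ell_*=f_u+(\bar\ell_u-\ell_*)$ is then a polynomial of degree at most two in $y_i$. Hence $y_i$ is normal under every $P_u$, and factor $i$ is Gaussian.

Group the factors of line type into classes $B$, according to equality of the functions $d_i$. Let $d_B$ be the common function. Let $E_B$ be the matrix with columns $e_i$ for $i\in B$, and put $C_B=E_BE_B^\top$.

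Under $\mu_{\ell,\lambda}$, the variable $y_i$ has mean $\lambda\beta_i/(1+\lambda d_i)$ and variance $1/(1+\lambda d_i)$. The vector $F$ has mean zero and a covariance that commutes with $A$. The same is true of each summand of orbit type. Therefore, for $0<\lambda<1$,

$$
\sum_B\frac{E_B\beta_B}{1+\lambda d_B}=0,\qquad \sum_B\frac{AC_B-C_BA}{1+\lambda d_B}=0 .
$$

The $d_B$ are distinct affine functions, so they take distinct values at some $\ell_0\in\mathcal C$. They then do so at all but finitely many points of any segment from $\ell_0$. At those points the functions $\lambda\mapsto(1+\lambda d_B)^{-1}$ are linearly independent. By continuity along segments,

$$
E_B\beta_B=0\ \text{ for all }\ell\in\mathcal C,\qquad AC_B=C_BA .
$$

The pseudoinverse $C_B^+$ also commutes with $A$. Define $\Omega_B=E_B^\top C_B^+AE_B$. Since $C_BC_B^+E_B=E_B$, we have

$$
\Omega_B^\top=-\Omega_B,\qquad E_B\Omega_B=AE_B,\qquad\beta_B^\top\Omega_B=0. \tag{9}
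$$

**Step 5: identifying the vector field.** Define a vector field $Y$ by

- $\dot y_B=\Omega_By_B$ on each class of line type;
- $\dot z_i=1/\omega_i'(z_i)$ on each factor of orbit type;
- $\dot z_i=0$ on each factor of constant type.

By (9) and Step 3, $YF=AF=XF$, and $YI=0=XI$ for every $\ell\in\mathcal C$. By (8), $X=Y$.

A factor of orbit type would now be strictly monotone along a periodic trajectory, so there is none. Thus $X$ is a skew-symmetric linear field in normal coordinates and fixes all other factors. ∎

### A.4 Proofs of the main results

**Proof of Theorem 2.** By Lemma A1, $G^0$ is a compact connected Lie group. Each of its elements lies in a torus, so it is generated by circle subgroups.

An increasing map between two normal laws is affine. Hence each normal coordinate is unique up to an affine change. Fix normal coordinates on $S$. By Proposition A4, $G^0$ acts affinely on $y_S$ and fixes the other factors.

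The barycentre of an orbit in these coordinates is a fixed point $z_*$. Put $u_*=(z_*,\dots,z_*)$. By (3), $G^0$ preserves $P_{u_*}$. Shift and rescale each normal coordinate so that $y_S\sim N(0,I)$ under this law. An affine map preserving $N(0,I)$ is orthogonal. ∎

**Proof of Theorem 1.** Consider an invertible model equivalent at length $T$. Let $\kappa(\hat z,\hat c)$ be the content part of $g^{-1}(\hat g(\hat z,\hat c))$. Two frames of a true video share their content, so $\kappa(\hat z_1,\hat c)=\kappa(\hat z_2,\hat c)$ almost surely. By full support and continuity, $\kappa$ depends only on $\hat c$. The same argument applies to $\hat g^{-1}\circ g$. Hence $\kappa$ and every $h_{\hat c}$ are homeomorphisms.

True motion is independent of true content, and $\kappa$ is invertible. So for almost every fixed value of $\hat c$, the sequence $(h_{\hat c}(\hat z_t))_{t\le T}$ has the true motion law. By continuity this holds for every value. Therefore

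$$
\phi_{\hat c}=h_{\hat c}\circ h_0^{-1}\in G .
$$

This family is continuous on a connected space and contains the identity, so it lies in $G^0$. Theorem 2 gives (b), with $h=h_0$.

Every nontrivial one-parameter subgroup of $G^0$ is a Gaussian rotation, and these subgroups generate $G^0$. If none moves factor $i$, then $G^0$ fixes that factor and the model transfers it. If there is no Gaussian rotation, then $G^0$ is trivial. A nonzero skew-symmetric matrix requires $|S|\ge2$, so (c) follows.

Conversely, let a Gaussian rotation $(\phi_\theta)$ move factor $i$. Use the true latent laws and the generator $\hat g(z,c)=g(\phi_{c_1}(z),c)$. This model is invertible and equivalent at all lengths, and it does not transfer factor $i$. This completes (a). ∎

**Proof of Theorem 3(a).** As above, $\kappa$ depends only on $\hat c$. The process $(h_{\hat c}(\hat z_t))_t$, with $\hat c$ random, has the true motion law.

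Let $\psi$ be a bounded continuous function of finitely many consecutive states. By ergodicity, its time averages converge almost surely to its true mean. By Fubini's theorem, the same holds for almost every fixed $\hat c$. For fixed $\hat c$ the process is stationary, so the expectation of $\psi$ equals the true mean. Continuity extends this to every $\hat c$. Thus each $h_{\hat c}$ carries the learned motion process to the true one.

Each $h_{\hat c}$ is $C^1$ and proper. If it had a critical point, it would map the ball of radius $\varepsilon$ around that point to a set of volume $o(\varepsilon^n)$. That set would have probability at least a constant times $\varepsilon^n$, contradicting local boundedness of the true density.

So $h_{\hat c}$ is a proper local diffeomorphism of $\mathbb R^n$. It is therefore a covering map, and hence a diffeomorphism. As before, $h_{\hat c}\circ h_0^{-1}\in G^0$, and Theorem 2 applies. ∎

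**Proof of Theorem 3(b).** We use the standard splitting construction for Markov chains. Let $U$ be the open unit ball of $\mathbb R^n$, and let $O=U\times(0,1)$.

Define $k(z,u)$ as half the infimum of $p(z\mid u)$ when those of its $L+1$ arguments that lie in $U$ are allowed to range over $U$. Then $0<k<p$, and $k$ is unchanged when an argument moves within $U$.

Given the true motion, draw independent bits $b_t$ with success probabilities $k(z_t,u_t)/p(z_t\mid u_t)$, and independent fair bits $b_t'$. Call time $t$ *marked* if

$$
z_t\in U\quad\text{and}\quad b'_t=b_t=\dots=b_{t+L}=1 .
$$

At a marked time, draw $w_t$ uniformly from $(0,1)$. Otherwise draw it from the standard normal law conditioned on $(z_t,w_t)\notin O$. The process $\hat z_t=(z_t,w_t)$ is stationary, and its finite-dimensional laws have full support. It lies in $O$ exactly at the marked times.

Consider the joint density of $z_{1-L},\dots,z_{T+L}$, the bits at times $1,\dots,T+L$, and $w_1,\dots,w_T$. If $t\in\{1,\dots,T\}$ is marked, every transition factor involving $z_t$ equals $k$. So the density is constant as $\hat z_t$ ranges over $O$. Applying a volume-preserving diffeomorphism supported in $O$ to each of $\hat z_1,\dots,\hat z_T$ therefore preserves their joint law.

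Take a nonzero $\chi\in C_c^\infty(O)$, and let $\Psi_\theta$ be the flow of the divergence-free field $\sum_{i\le n}(\partial_w\chi\,\partial_i-\partial_i\chi\,\partial_w)$. With $\mathrm{pr}(z,w)=z$, set

$$
\hat g(\hat z,c)=g\big(\mathrm{pr}\,\Psi_{c_1}(\hat z),\,c\big).
$$

This model is equivalent at all lengths. It transfers no factor, because $\partial_w\chi\not\equiv0$. ∎

**Proof of Proposition 4.** The opening argument of Theorem 1 shows that $h=h_{\hat c}$ carries the learned transition laws to the true ones. As in (4), $r_{hu,hu'}\circ h$ equals the learned log-likelihood ratio, which is smooth and additive. Since (SC) implies D2, $h$ is smooth. Its Jacobian is invertible, because it carries one positive continuous density to another.

We now use the mixed-derivative argument of Yao et al. (2022). For $j\ne k$ and every true ratio $r$,

$$
0=\partial_j\partial_k(r\circ h)=\sum_i\big[(\partial_i^2r)\,\partial_jh_i\,\partial_kh_i+(\partial_ir)\,\partial_j\partial_kh_i\big].
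$$

By (SC), $\partial_jh_i\,\partial_kh_i=0$. So $h_{\hat c}$ is a permutation followed by coordinate-wise diffeomorphisms. By continuity, the permutation and the directions of monotonicity do not depend on $\hat c$.

Each coordinate of $h_{\hat c}\circ h_0^{-1}$ is then an increasing homeomorphism of $\mathbb R$ that preserves a fully supported stationary marginal. Such a map is the identity. ∎

## Appendix B Related works

### B.1 Controllable video generation

The generating process and the motivating question come from Shen et al. (2025). Identifying content through its invariance across views follows von Kügelgen et al. (2021). Simon et al. (2024) study the recovery of dynamic variables conditionally on static ones.

Jiang et al. (2026) and Li et al. (2026) show that common objectives leave motion coordinates ambiguous across contexts or skeletons. Positive results use further structure, such as paired videos with the same dynamics (Cao et al., 2026) or an orthogonality constraint on the generator's Jacobian (Timilsina et al., 2026). Theorem 1 says when unpaired video suffices with no such constraint. We know of no earlier necessary and sufficient condition of this explicit form.

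### B.2 Nonlinear independent component analysis

The usual route to component-wise identification needs $2n$ directions of variability (Hyvärinen et al., 2019; Yao et al., 2022). If the transitions are assumed to form a suitable exponential family, its sufficient statistics can be identified linearly (Khemakhem et al., 2020). Theorem 2 assumes no parametric family.

Ahuja et al. (2022) showed that the ambiguity of a representation is governed by the equivariances of its mechanisms. Our reduction to $G$ is an instance of their principle. Connectedness has also been used to align state-dependent permutations of latent actions (Schur, 2026). The new part here is the classification of $G^0$.

### B.3 Characterizations of probability laws

Individual nonlinear maps can preserve independence for non-Gaussian families, as in Lukacs (1955). Gyotoku (2026) studies such maps in the plane through web geometry. Theorem 2 shows that, under D1–D3, these examples cannot belong to a connected group of symmetries.

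The closest predecessor of Proposition A2 is due to Kudina (1975). She proved that the convolution factors of a radially symmetric law are radially symmetric if its tails are $O(e^{-r^{2+\varepsilon}})$, and that $\varepsilon=0$ is not allowed. We assume only a one-parameter symmetry and an exponential moment, use the fact that the factors lie on curves, and obtain Gaussian factors at exactly that excluded rate.

The use of zeros of entire transforms belongs to the tradition of Linnik and Ostrovskii (1977). Step 3 of Proposition A2 is an elementary case of the principle that a singular solution of a linear equation must concentrate along characteristic directions (compare De Philippis and Rindler, 2016).
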